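\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\sf A}}
\newcommand{\E}{{\sf E}}
\newcommand{\St}{{\sf S}}
\newcommand{\BNF}{{\sf BNF}}
\newcommand{\nx}{\bigcirc}
\newcommand{\ev}{\Diamond}
\newcommand{\alw}{\Box}
\newcommand{\imp}{\Rightarrow}
\newcommand{\start}{\mathbf{start}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\cqd}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Deciding Definability and Separability in the Branching-Time Normal Form and in Existential Monadic Logic over Infinite $d$-ary Trees}
\author{Claude}
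\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clausal resolution applies to a branching-time specification once it has been written in the branching normal form, $\BNF$. We determine when this can be done without changing the models, and which kinds of eventuality are then needed. Our models are full infinite $d$-ary trees, for fixed $d\geq 2$, and auxiliary propositions and indices are read existentially. The full normal form has the power of B\"uchi tree automata. Without universal eventualities it has exactly the power of existential monadic second-order logic with the prefix order, and without auxiliary indices it is weaker again. For each of these three classes we prove that separability of two regular tree languages, given by nondeterministic parity automata, is decidable in doubly exponential time, and that a separator can be computed. In particular, it is decidable whether a monadic second-order sentence is equivalent over these trees to an existential one.
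\end{abstract}

\section{Introduction}

Deductive verification by clausal temporal resolution starts by translating a specification into a normal form. For CTL-type logics this is the branching normal form, $\BNF$ \cite{BF99,ZHD09}. It has clauses for the initial state, clauses for single steps, and two kinds of eventuality. A universal eventuality $\A\ev l$ concerns all paths. An indexed eventuality $\E\ev l_{\sf ind}$ concerns the one path generated by a successor function ${\sf ind}$. The translation may introduce new propositions and new indices, which behave as Skolem symbols.

In linear time the corresponding normal form is as expressive as B\"uchi word automata \cite{BFD02}, so it covers every regular specification. Bolotov \cite{Bol22} took up the branching-time case, related $\BNF$ to B\"uchi tree automata at the level of satisfiability, and proposed to treat alternating tree automata next. However, B\"uchi automata do not recognise all regular tree languages \cite{Rab70}. The scope of the normal form is therefore a decision problem: given a specification, is there a clause set with the same models? The encoding in \cite{Bol22} raises a second question, because it expresses acceptance by indexed eventualities alone, one for each direction of the tree. When are such eventualities enough?

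We answer both questions over full $d$-ary trees. We consider the whole normal form, $\BNF^\A$; the fragment $\BNF^\E$ without universal eventualities; and the fragment $\BNF^\St$ which also has no auxiliary indices, and which contains the encoding of \cite{Bol22}. They form a strict hierarchy. The first has the power of B\"uchi automata and the second that of existential monadic second-order logic (EMSO) with the prefix order. Our main result, Theorem~\ref{thm:main}, is that for each fragment one can decide whether some clause set holds on all trees of one given regular language and on no tree of another. Definability is the case where the two languages are complementary. It follows that every level $\Sigma_n$, $\Pi_n$ ($n\geq1$) of the monadic quantifier alternation hierarchy over these trees, with the prefix order, is decidable.

We know of no published procedure for EMSO definability over infinite trees, or for separability by any of the three classes. Separability by deterministic and by game automata was shown decidable by Clemente and Skrzypczak \cite{CS21}. Definability in the full normal form is the B\"uchi level of the Rabin--Mostowski index problem, which is described as open in \cite{KNPS26}. That level was known to be decidable for deterministic automata \cite{NW05}, game automata \cite{FMS16} and complements of B\"uchi automata \cite{CKLV13,SW16}. Colcombet and L\"oding \cite{CL08} reduced the index problem to a boundedness problem for automata with counters. Boundedness has been decided for finite trees \cite{CL10}, for weak automata \cite{VB11} and for thin trees \cite{FHKS15}; see also the related dichotomy in \cite{NPS25}.

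Several ingredients of our proof come from earlier work. The descriptions of the fragments by automata use familiar methods; see \cite{Kup99} for existentially quantified CTL, and the automata of Arnold, Lenzi and Marcinkowski \cite{ALM01} for closed monadic $\Sigma_1$. Our reduction to boundedness follows \cite{CL08}. The use of a game in which one player selects transitions, so that the memory of a winning strategy yields a bound, is due to Boja\'nczyk \cite{Boj15} for finite words. The new step is Theorem~\ref{thm:prune}, an on-line pruning of infinite graphs with counters, which makes such a game complete for infinite trees.

The paper proceeds as follows. In \S\ref{sec:trees} we fix notation, in \S\ref{sec:bnf} we define the fragments, and in \S\ref{sec:aut} the matching automata. The translations between them are in \S\ref{sec:tobnf} and \S\ref{sec:frombnf}. In \S\ref{sec:ranked} separation is reduced to boundedness. The pruning is constructed in \S\ref{sec:prune} and the decision procedure in \S\ref{sec:game}. In \S\ref{sec:example} we give examples that separate the fragments, and \S\ref{sec:disc} concludes.

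\section{Tree Structure Notation}
\label{sec:trees}

Fix $d\geq2$ and the set of {\em directions} $D=\{1,\dots,d\}$. The {\em nodes} are the words in $D^*$, and the root is the empty word $\varepsilon$. The {\em edge} $(v,vi)$ has direction $i$. We put $\dir(vi)=i$ and $\dir(\varepsilon)=0$. Paths lead away from the root, and a {\em branch} is an infinite path that starts at the root. A path is {\em straight} if all its edges have the same direction.

\begin{definition}[Trees and separation]
Let $Prop$ be a finite set of propositions and $\Sigma=2^{Prop}$. A {\bf tree} is a map $t:D^*\to\Sigma$, and $t_v$ is its subtree at $v$. A {\bf language} is a set of trees. A language $W$ {\bf separates} $L$ from $K$ if $L\subseteq W$ and $W\cap K=\emptyset$.
\end{definition}

\begin{definition}[Markings]
For $i\in\{0\}\cup D$ let
\[
{\cal H}^\A_i=2^D,\qquad
{\cal H}^\E_i=\{H\subseteq D: |H|\leq1\},\qquad
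{\cal H}^\St_i=\{H\subseteq D: H\subseteq\{i\}\}.
\]
For $X\in\{\St,\E,\A\}$, an {\bf $X$-marking} is a set $M$ of edges such that, at every node $v$, the directions of the edges of $M$ leaving $v$ form a member of ${\cal H}^X_{\dir(v)}$. A marking {\bf terminates} if it contains no infinite path.
\end{definition}

Thus an $\E$-marking does not fork, and every path in an $\St$-marking is straight. From now on $X$ denotes any of $\St$, $\E$, $\A$.

Monadic second-order logic (MSO) is taken with the $d$ child relations, the prefix order, and a unary predicate for each proposition. An EMSO sentence has the form $\exists Z_1\dots\exists Z_r\,\varphi$ with $\varphi$ first-order.

For an infinite sequence over a finite set of natural numbers, its {\em limit} is the greatest number that occurs infinitely often.

\section{The Normal Form and Its Fragments}
\label{sec:bnf}

\subsection{Language of $\BNF$}

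Clauses may use the propositions in $Prop$ and finitely many {\em auxiliary propositions}. They may use the {\em direction indices} $1,\dots,d$ and finitely many {\em auxiliary indices}.

\begin{definition}[Clause sets]
A $\BNF$ clause set is a finite set of clauses of the forms
\[
\start\imp\beta,\qquad
\alpha\imp\A\nx[\beta],\qquad
\alpha\imp\E\nx[\beta]_{\sf ind},\qquad
\alpha\imp\A\ev\gamma,\qquad
\alpha\imp\E\ev\gamma_{\sf ind}.
\]
Here $\alpha$ is a conjunction of literals, $\beta$ is a disjunction of literals, $\gamma$ is a literal, and $\true$ and $\false$ count as literals. The last two forms are the {\bf sometime clauses}. The fragment $\BNF^\A$ consists of all clause sets, $\BNF^\E$ of those without $\A\ev$, and $\BNF^\St$ of those with neither $\A\ev$ nor auxiliary indices.
\end{definition}

\subsection{Interpretation of $\BNF$}

An {\em expansion} of a tree gives truth values to the auxiliary propositions at every node. It interprets each auxiliary index as a function that sends every node to one of its children. The direction index $i$ always denotes $v\mapsto vi$.

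The constant $\start$ holds only at the root. At a node $v$, the formula $\A\nx[\beta]$ says that $\beta$ holds at every child, and $\E\nx[\beta]_{\sf ind}$ says that it holds at ${\sf ind}(v)$. The formula $\A\ev\gamma$ says that every infinite path from $v$ contains a node satisfying $\gamma$. The formula $\E\ev\gamma_{\sf ind}$ says this of the path $v,{\sf ind}(v),{\sf ind}({\sf ind}(v)),\dots$.

\begin{definition}[Language of a clause set]
The language defined by a clause set consists of the trees that have an expansion in which every clause holds at every node.
\end{definition}

\subsection{$\BNF$ examples}
\label{sec:bnfex}

The clauses $\start\imp\beta$ and $\true\imp\A\nx[\beta]$ together say that $\beta$ holds everywhere. We abbreviate this pair by $\A\alw[\beta]$. For $p\in Prop$, the clauses $\start\imp y$ and $y\imp\A\ev p$ define the trees in which every branch meets $p$. If the second clause is replaced by $y\imp\E\ev p_{\sf f}$, with ${\sf f}$ auxiliary, we obtain the trees in which some node satisfies $p$.

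\section{Tree Automata}
\label{sec:aut}

All tree automata below are nondeterministic. An automaton has a finite set $Q$ of states, an initial state $q_0$ and a set $\Delta$ of transitions $(q,a,q_1,\dots,q_d)$, where $a\in\Sigma$. A {\em run} on $t$ assigns to every node $v$ a transition with letter $t(v)$. The transition at the root leaves $q_0$, and the transition at $vi$ leaves the $i$-th target of the transition at $v$.

In a {\em parity automaton} every state has a priority, and a run is accepting if the priorities on every branch have an even limit. {\em B\"uchi automata} are those with priorities $1$ and $2$. The languages of parity automata are called {\em regular}. They are effectively the MSO-definable ones \cite{Rab69}.

We use the following standard facts; see \cite{GTW02}.
\begin{itemize}
\item Games with $\omega$-regular winning conditions are determined. On a finite arena the winner and a finite-memory winning strategy can be computed \cite{BL69}.
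\item A player whose objective is a Rabin condition, for example a disjunction of two parity conditions, has a positional winning strategy whenever that player wins \cite{Kla94}.
\item A B\"uchi word automaton can be turned into a deterministic parity automaton with exponentially many states and linearly many priorities \cite{Saf88,Pit07}.
\end{itemize}

\begin{definition}[$X$-automata]
In an {\bf $X$-automaton} a transition has the form $(q,a,q_1,\dots,q_d,H)$ with $H\subseteq D$. In a run, the edge $(v,vi)$ is {\bf pending} if $i$ belongs to the set $H$ used at $v$. The run is accepting if its pending edges form a terminating $X$-marking.
\end{definition}

Every $X$-automaton can be viewed as a B\"uchi automaton. The state at a node additionally records the direction of the incoming edge, which allows the restriction on $H$ to be enforced. It also records whether that edge was pending, and has priority $2$ if it was not. Conversely, a B\"uchi automaton is an $\A$-automaton in which the edges into states of priority $1$ are pending.

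An {\em $r$-fold} $X$-automaton has $r$ sets of directions in each transition. Its runs thus define sets of edges $M_1,\dots,M_r$, and a run is accepting if all of these are terminating $X$-markings.

\begin{lemma}
\label{lem:fold}
Every $r$-fold $X$-automaton is equivalent to an $X$-automaton.
\end{lemma}

\Proof We may assume $r\geq1$. The new automaton checks locally that each $M_c$ is an $X$-marking, and keeps a pointer $c\in\{1,\dots,r\}$ in its state. An edge leaving a node with pointer $c$ is pending if it lies in $M_c$. The pointer is unchanged along pending edges and advances cyclically along the others. The pending edges form an $X$-marking. If a branch is eventually pending, then it eventually stays in one $M_c$. If a branch eventually stays in some $M_c$, then from that point the pointer cannot advance past $c$, so the branch is eventually pending. \cqd

We will repeatedly {\em pump} a run between nodes $u$ and $v$ that carry the same state, where $v$ is a proper descendant of $u$. This means that, in both the tree and the run, the part of the subtree at $u$ that lies outside the subtree at $v$ is repeated forever. The result is a run with one new branch, which repeats the path from $u$ to $v$. Each of its other branches has a suffix that is a copy of a suffix of an old branch.

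\section{From Tree Automata to $\BNF$}
\label{sec:tobnf}

Given an $X$-automaton, take an auxiliary proposition $x_\delta$ for each transition $\delta$, and one more auxiliary proposition $l$. Let $\beta_{q,i}$ be the disjunction of all $x_\delta$ such that $\delta$ leaves $q$ and its set of directions is in ${\cal H}^X_i$. Runs are described by the following clauses, for all transitions $\delta=(q,a,q_1,\dots,q_d,H)$:
\begin{equation}
\label{eq:run}
\begin{array}{ll}
\start\imp\beta_{q_0,0}, & x_\delta\imp\E\nx[\beta_{q_i,i}]_i\quad(i\in D),\\[.5ex]
\A\alw[\lnot x_\delta\lor p]\quad(p\in a), & \A\alw[\lnot x_\delta\lor\lnot p]\quad(p\in Prop\setminus a),\\[.5ex]
x_\delta\imp\E\nx[\lnot l]_i\quad(i\in H),\qquad & x_\delta\imp\E\nx[l]_i\quad(i\notin H),\\[.5ex]
\A\alw[\lnot x_\delta\lor\lnot x_{\delta'}]\quad(\delta'\neq\delta).
\end{array}
\end{equation}
The acceptance clauses depend on $X$. Below, ${\sf f}$ is an auxiliary index.
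\begin{equation}
\label{eq:acc}
\begin{array}{ll}
X=\A: & \true\imp\A\ev l;\\[.5ex]
X=\E: & \true\imp\E\ev l_{\sf f},\quad\mbox{and } x_\delta\imp\E\nx[\lnot l]_{\sf f}\mbox{ whenever }H\neq\emptyset;\\[.5ex]
X=\St: & \true\imp\E\ev l_i\quad(i\in D).
\end{array}
\end{equation}

\subsection{Correctness}

\begin{lemma}
\label{lem:tobnf}
The clauses (\ref{eq:run}) and (\ref{eq:acc}) form a $\BNF^X$ clause set that defines the language of the automaton.
\end{lemma}

\Proof The expansions satisfying (\ref{eq:run}) describe exactly the runs whose pending edges form an $X$-marking. Away from the root, $l$ is false precisely at the targets of pending edges.

If the marking terminates, every infinite path meets $l$. Then (\ref{eq:acc}) holds, provided that for $X=\E$ we let ${\sf f}$ follow the pending edge wherever there is one.

Conversely, suppose that (\ref{eq:acc}) holds and that there is an infinite pending path. From its second node on, $l$ is false on this path. For $X=\E$ the path follows ${\sf f}$, and for $X=\St$ it is straight. In each case a sometime clause of (\ref{eq:acc}) fails, a contradiction. \cqd

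\section{From $\BNF$ and Monadic Logic to Tree Automata}
\label{sec:frombnf}

\begin{theorem}
\label{thm:power}
A language is definable in $\BNF^X$ if, and only if, it is recognised by an $X$-automaton. In particular, $\BNF^\A$ defines exactly the B\"uchi languages.
\end{theorem}

\Proof One direction is Lemma~\ref{lem:tobnf}. For the other, an automaton guesses an expansion and checks the initial and step clauses locally. Consider a sometime clause with premise $\alpha$ and literal $\gamma$. If it is an $\A\ev$ clause, call all edges {\em relevant}. If it has index ${\sf ind}, call the edges $(v,{\sf ind}(v))$ relevant. Call a node {\em open} if $\gamma$ is false there, and either $\alpha$ holds there or it is entered by a relevant edge from an open node. The automaton can compute this information from the root downwards.

Let $M$ be the set of relevant edges that leave open nodes. The clause holds everywhere exactly when $M$ terminates. For an indexed clause $M$ is an $\E$-marking. If the index is a direction $i$, delete from $M$ the edges leaving nodes $v$ with $\dir(v)\neq i$. This does not affect termination and leaves an $\St$-marking. We obtain one $X$-marking for each sometime clause, and Lemma~\ref{lem:fold} applies. \cqd

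\begin{theorem}
\label{thm:emso}
A language is definable in $\BNF^\E$ if, and only if, it is definable in EMSO.
\end{theorem}

\Proof By Theorem~\ref{thm:power} we may work with $\E$-automata.

\noindent (I) Left to right direction. A run is described by existentially quantified sets. Its $\E$-marking terminates exactly when from every node a path of marked edges, possibly empty, leads to a node that no marked edge leaves. With the prefix order this is a first-order condition.

\noindent (II) Right to left direction. An automaton can guess the quantified sets, so it suffices to treat first-order sentences. We use the composition method, as in \cite{HT87}. Add a constant for the root. The {\em $k$-type} of a tree, or of a tree with a distinguished node, is its class under agreement on first-order formulae of quantifier rank at most $k$. There are finitely many $k$-types. By induction on $k$ we construct a multi-fold $\E$-automaton that accepts every tree $t$, and whose accepting runs all display the $k$-type of $t_v$ at each node $v$. A test at the root and Lemma~\ref{lem:fold} then finish the proof.

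The $0$-type of $t_v$ is given by $t(v)$. For the step, let $\Theta(v)$ be the set of $k$-types of the structures $(t_v,x)$, with $x$ a node of $t_v$. This set determines the $(k+1)$-type of $t_v$. Combining Ehrenfeucht--Fra\"\i ss\'e strategies on the child subtrees shows that $t(v)$ and the $k$-types of $t_{v1},\dots,t_{vd}$ determine two things. The first is the $k$-type $b_v$ of $(t_v,v)$. The second is, for each $i$, a function $F_{v,i}$ that maps the $k$-type of $(t_{vi},x)$ to that of $(t_v,x)$. Hence
\begin{equation}
\label{eq:types}
\Theta(v)=\{b_v\}\cup\bigcup_{i\in D}F_{v,i}(\Theta(vi)).
\end{equation}

The new automaton runs the automaton for $k$ and guesses a solution of (\ref{eq:types}). For each $\theta\neq b_v$ in the set guessed at $v$, it guesses a {\em witness} $(vi,\theta')$, where $\theta'$ is in the set guessed at $vi$ and $F_{v,i}(\theta')=\theta$. Every solution of (\ref{eq:types}) includes the true sets, by induction on the distance from $v$ to $x$. If all chains of witnesses are finite, the solution contains nothing else. The true sets admit witnesses with finite chains: for each $\theta$, use a nearest node $x$ that realises it.

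It remains to check that the chains are finite. As $F_{v,i}$ is a function, chains never merge. Let $r$ be the number of $k$-types with a distinguished node. Working from the root, we can colour the pairs $(v,\theta)$ with $r$ colours so that pairs at the same node have different colours and each witness has the colour of the pair that it witnesses. The edges used by the chains of one colour form an $\E$-marking, and an infinite path in this marking is a single chain. So all chains are finite exactly when these $r$ markings terminate. \cqd

\section{From Separation to Ranked Automata}
\label{sec:ranked}

In this section we construct an increasing sequence of candidate separators.

\begin{definition}[Ranked automata]
A sequence of {\bf ranks} from $\{0,\dots,2m\}$ is {\bf $N$-bounded} if, for every odd $k$, each factor with no rank above $k$ contains at most $N$ occurrences of $k$. It is {\bf live} if it contains infinitely many non-zero ranks. A {\bf ranked automaton} ${\cal R}$ assigns a rank $\Omega(\delta,i)\in\{0,\dots,2m\}$ to each transition $\delta$ and direction $i$, so that a run gives a rank to every edge. The language $L_N({\cal R})$ consists of the trees that have a run in which every branch is $N$-bounded and live.
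\end{definition}

An infinite $N$-bounded sequence has an even limit. If it is also live, the limit is positive.

A {\em selector} for an automaton is a map from its transitions to $D$. A {\em guide} from an automaton ${\cal B}$ to an automaton ${\cal G}$ assigns, to each state $s$ of ${\cal G}$ and transition $\delta$ of ${\cal B}$, a transition of ${\cal G}$ that leaves $s$ and has the letter of $\delta$. Applied from the root downwards, it turns runs of ${\cal B}$ into runs of ${\cal G}$. The next lemma is due to Colcombet and L\"oding \cite{CL08}. We recall the proof for the form and the arity needed here.

\begin{lemma}
\label{lem:guide}
From a parity automaton ${\cal K}$ one can construct, in exponential time, a parity automaton ${\cal G}$ such that $L({\cal G})\cap L({\cal K})=\emptyset$ and the following holds. Every parity automaton ${\cal B}$ with $L({\cal B})\cap L({\cal K})=\emptyset$ has a guide to ${\cal G}$ that turns accepting runs into accepting runs.
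\end{lemma}

\Proof Consider infinite words of triples $(a_n,f_n,i_n)$, each consisting of a letter, a selector for ${\cal K}$ and a direction. A {\em trace} of such a word is a sequence $\kappa_0,\kappa_1,\dots$ of transitions of ${\cal K}$ such that $\kappa_0$ leaves the initial state, $\kappa_n$ has letter $a_n$, $f_n(\kappa_n)=i_n$, and $\kappa_{n+1}$ leaves the $i_n$-th target of $\kappa_n$. Determinisation gives a deterministic parity automaton of exponential size for the words with no accepting trace. The automaton ${\cal G}$ guesses a selector at every node and runs this word automaton on all branches. Given an accepting run of ${\cal K}$ on the same tree, following the selectors yields a branch with an accepting trace. So $L({\cal G})\cap L({\cal K})=\emptyset$.

Given ${\cal B}$, consider the following game on pairs of states of ${\cal B}$ and ${\cal K}$. One player chooses transitions $\delta$ and $\kappa$ with a common letter, and the other chooses a direction. The first player wins if the play is infinite and both parity conditions hold. A winning strategy for this player would give a tree in both languages. Hence the second player wins, and has a positional winning strategy $(\delta,\kappa)\mapsto f_\delta(\kappa)$, which we extend arbitrarily to all pairs. The guide answers $\delta$ with the selector $f_\delta$. Along a branch of an accepting run of ${\cal B}$, every trace gives a play that follows this strategy, so no trace is accepting. \cqd

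We may assume that the priorities of ${\cal G}$ lie in $\{1,\dots,2m\}$. Define a ranked automaton ${\cal R}^X_{\cal K}$ as follows. Its states are triples $(s,i,k)$, where $s$ is a state of ${\cal G}$, $i\in\{0\}\cup D$ and $0\leq k\leq2m$. The initial state is $(s_0,0,0)$, where $s_0$ is the initial state of ${\cal G}$. From $(s,i,k)$ the automaton chooses a transition $(s,a,s_1,\dots,s_d)$ of ${\cal G}$ and a set $H\in{\cal H}^X_i$. Let $k'$ be the maximum of $k$ and the priority of $s$.
\begin{itemize}
\item In a direction $i'\in H$ it moves to $(s_{i'},i',k')$, with rank $0$.
\item In a direction $i'\notin H$ it moves to $(s_{i'},i',0)$, with rank $k'$.
\end{itemize}
Thus the edges of non-zero rank cut a branch into blocks, and each of these edges carries the greatest priority in the block that it ends.

\subsection{Correctness}

\begin{theorem}
\label{thm:reduce}
A language $L$ is separated from $L({\cal K})$ by the language of some $X$-automaton if, and only if, $L\subseteq L_N({\cal R}^X_{\cal K})$ for some $N$. For each such $N$, the language $L_N({\cal R}^X_{\cal K})$ is a separator, and an $X$-automaton for it can be computed.
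\end{theorem}

\Proof Write ${\cal R}$ for ${\cal R}^X_{\cal K}$.

\noindent (I) Left to right direction. Let ${\cal B}$ be a separating $X$-automaton, viewed as a B\"uchi automaton as in \S\ref{sec:aut}. Take a guide from Lemma~\ref{lem:guide}, and let $N$ be the number of pairs of states of ${\cal B}$ and ${\cal G}$. For $t\in L$, take an accepting run of ${\cal B}$. Its sets $H$, together with the guided run of ${\cal G}$, define a run of ${\cal R}$ in which every branch is live.

Suppose that some branch has a factor with $N+1$ edges of an odd rank $k$ and none of greater rank. Among the targets of these edges, two nodes $u$ and $v$, with $u$ above $v$, carry the same pair of states. Both begin a block. Hence the greatest priority of ${\cal G}$ on the path from $u$ to $v$, with $v$ excluded, is $k$. Pump the run of ${\cal B}$ between $u$ and $v$. The result is accepting, because the edge into $v$ is not pending. Its guided run is the pumped run of ${\cal G}$, whose new branch has the odd limit $k$. This contradicts the choice of the guide. So $t\in L_N({\cal R})$.

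\noindent (II) Right to left direction. An $X$-automaton recognises $L_N({\cal R})$ as follows. It simulates ${\cal R}$ and makes the edges of rank $0$ pending. For each odd $k$ it counts the occurrences of $k$ since the last greater rank, and it allows no count above $N$. On a live branch the ranks and the priorities of ${\cal G}$ have the same limit, and on an $N$-bounded branch this limit is even. So $L_N({\cal R})\subseteq L({\cal G})$, which is disjoint from $L({\cal K})$. \cqd

\section{Pruning of Layered Graphs}
\label{sec:prune}

This section contains the central construction. Fix a finite set $Q$, an element $q_0\in Q$, and numbers $m\geq1$ and $N\geq0$.

\begin{definition}[Layered graphs and prunings]
A {\bf layer} is a set of {\bf arcs} $(q,k,q')$ with $q,q'\in Q$ and rank $k\in\{0,\dots,2m\}$. A {\bf layered graph} is an infinite sequence $G_0,G_1,\dots$ of layers. A {\bf path} in it is a sequence of arcs $(q_n,k_n,q_{n+1})\in G_n$, $n=0,1,\dots$, starting in $q_0$. We say that the path is in $q_n$ at time $n$.

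A {\bf pruning} is a sequence of sets $F_n\subseteq G_n$ with the following property. Put $U_0=\{q_0\}$ and let $U_{n+1}$ be the set of targets of $F_n$. Then the arcs of $F_n$ have their sources in $U_n$ and have pairwise distinct targets. The arcs of the sets $F_n$, and the paths made of them, are called {\bf kept}. A rule for constructing prunings is {\bf on-line} if $F_n$ depends only on $G_0,\dots,G_n$.
\end{definition}

Each $q\in U_n$ is reached at time $n$ by exactly one kept path. We want a rule that never keeps an infinite path with an odd limit, but keeps some live path whenever the graph has an $N$-bounded live one.

Without the first requirement, such rules are familiar from determinisation \cite{Saf88,MS95}. The difficulty here arises when two paths meet, since the one that has made more progress may also be closer to exceeding the bound. We keep one arc, but retain {\em tokens} for both paths. Progress is recorded by {\em labels}. These are well-ordered, which gives the first requirement, and they are assigned so that overtaking is restricted, which gives the second.

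\subsection{Labels}

Let $w=|Q|(N+1)^m+1$. A {\em label} is a vector $x=(x(1),\dots,x(w))\in\mathbb N^w$. Labels are ordered lexicographically, and ${\bf 0}$ is the zero vector. For $1\leq h\leq w$ put
\[
x^{+h}=(x(1),\dots,x(h-1),\;x(h)+1,\;0,\dots,0).
\]
A label $y$ {\em blocks} $h$ for $x$ if it agrees with $x^{+h}$ on the first $h$ coordinates. In that case $h$ is the first coordinate where $y$ differs from $x$, so $y$ blocks at most one $h$. For a set $Y$ of fewer than $w$ labels we can therefore define $\nxt_Y(x)=x^{+h}$, where $h$ is the least coordinate that no member of $Y$ blocks for $x$. Clearly $\nxt_Y(x)>x$.

For $1\leq g\leq w$, write $x\succeq_g y$ if $x$ and $y$ agree on the first $g-1$ coordinates and $x(g)\geq y(g)$. This relation is transitive.

\begin{lemma}[No overtaking]
\label{lem:overtake}
If $y\in Y$ and $\nxt_Y(x)\succeq_g y$, then $x\succeq_g y$.
\end{lemma}

\Proof Let $\nxt_Y(x)=x^{+h}$. If $h<g$, then $y$ blocks $h$, which is impossible. If $h>g$, then $x$ and $x^{+h}$ agree on the first $g$ coordinates, and the claim follows. If $h=g$, then $x$ and $y$ agree before $g$, and $x(g)+1\geq y(g)$. Equality would mean that $y$ blocks $h$. So $x(g)\geq y(g)$. \cqd

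\subsection{The pruning rule}

A {\em token} is a tuple
\[
\tau=(\lambda_m,c_m,\lambda_{m-1},c_{m-1},\dots,\lambda_1,c_1),
\]
where the $\lambda_j$ are labels and the {\em credits} $c_j$ lie in $\{0,\dots,N\}$. The pair $(\lambda_j,c_j)$ is {\em level} $j$ of the token. To {\em clear} a level is to set it to $({\bf 0},N)$. We use two prefixes of $\tau$:
\[
[\tau]_j=(\lambda_m,c_m,\dots,\lambda_j,c_j),\qquad
\langle\tau\rangle_j=(\lambda_m,c_m,\dots,\lambda_j).
\]
Tokens, and prefixes of a given length, are well-ordered lexicographically.

At time $n$, every $q\in U_n$ {\em holds} a non-empty set of tokens, no two of which have the same credit vector $(c_m,\dots,c_1)$. The greatest of them is the {\em value} $\val_n(q)$. At time $0$ the element $q_0$ holds one token, with all levels cleared. Let $Y_{n,j}$ be the set of level-$j$ labels of all tokens held at time $n$. Then $|Y_{n,j}|<w$.

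The {\em $j$-anchor} of $q\in U_n$ is found on the kept path to $q$. It is the value on that path just after its last arc of rank at least $2j$, or the initial token if there is no such arc. Let $r_{n,j}(q)$ be the level-$j$ label of the $j$-anchor.

Every arc $(q,k,q')\in G_n$ with $q\in U_n$ {\em offers} tokens to $q'$ as follows.
\begin{itemize}
\item If $k=0$, it offers the tokens held by $q$, unchanged.
\item If $k=2j-1$, it offers each token held by $q$ that has $c_j>0$, with $c_j$ decreased by one and the levels below $j$ cleared.
\item If $k=2j>0$, it offers each token held by $q$, with the levels $1,\dots,j$ cleared. It also offers one {\em revived} token. This is the $j$-anchor of $q$, with level $j$ replaced by
\[
\bigl(\nxt_{Y_{n,j}}(r_{n,j}(q)),\,N\bigr)
\]
and the levels below $j$ cleared.
\end{itemize}
The set $U_{n+1}$ consists of the elements that are offered at least one token. For each credit vector that occurs among its offers, such an element $q'$ holds at time $n+1$ the greatest offer with that vector. The set $F_n$ contains, for each $q'\in U_{n+1}$, one arc that offers $\val_{n+1}(q')$ to $q'$. Ties are broken by a fixed order on arcs. This is an on-line rule for constructing prunings.

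\subsection{Correctness}

\begin{lemma}
\label{lem:mono}
Let $\nu_0,\nu_1,\dots$ be the values along a kept path, let $1\leq j\leq m$, and let $n\leq n'$. Suppose that $n=0$ or the arc just before time $n$ has rank at least $2j-1$. Suppose also that all arcs between times $n$ and $n'$ have rank at most $2j-1$. Then $[\nu_{n'}]_j\leq[\nu_n]_j$.
\end{lemma}

\Proof We use induction on $n'$. For $n'>n$, the token $\nu_{n'}$ is offered by the arc just before time $n'$. If it is not a revived token, it comes from a token $\tau\leq\nu_{n'-1}$ by an operation that does not increase $[\tau]_j$. If it is revived, the arc has rank $2j'$ with $j'<j$. Then $\nu_{n'}$ agrees with the $j'$-anchor on the levels $j,\dots,m$. By the assumption on $n$, this anchor is one of $\nu_n,\dots,\nu_{n'-1}$. In both cases the induction hypothesis gives the claim. \cqd

\begin{lemma}
\label{lem:anchor}
Let $q\in U_n$ and $1\leq j\leq m$.
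\begin{enumerate}
\item[(a)] If $\rho$ is the revived token offered by an arc of rank $2j$ from $q$, then $\langle\rho\rangle_j>\langle\tau\rangle_j$ for every token $\tau$ held by $q$.
\item[(b)] For a kept arc $(q,k,q')\in F_n$,
\[
r_{n+1,j}(q')=
\begin{cases}
r_{n,j}(q) & \mbox{if } k<2j,\\
\nxt_{Y_{n,j}}(r_{n,j}(q)) & \mbox{if } k=2j,\\
{\bf 0} & \mbox{if } k>2j.
\end{cases}
\]
\end{enumerate}
\end{lemma}

\Proof (a) Let $\eta$ be the $j$-anchor of $q$. Lemma~\ref{lem:mono}, applied from the time of the anchor, gives $[\val_n(q)]_j\leq[\eta]_j$. Hence $\langle\tau\rangle_j\leq\langle\val_n(q)\rangle_j\leq\langle\eta\rangle_j<\langle\rho\rangle_j$.

(b) If $k<2j$, the anchor does not change. Otherwise the new anchor is $\val_{n+1}(q')$, which is the greatest token offered by the kept arc. If $k=2j$, this is the revived token, by (a) and because clearing the levels $1,\dots,j$ does not increase $\langle\tau\rangle_j$. If $k>2j$, every token offered by the arc has level $j$ cleared. \cqd

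\begin{theorem}
\label{thm:prune}
On every layered graph, the pruning constructed above has the following properties.
\begin{enumerate}
\item[(P1)] Every infinite kept path has an even limit, possibly $0$.
\item[(P2)] If the graph has an $N$-bounded live path, then some kept path is live.
\end{enumerate}
\end{theorem}

\Proof (P1) Suppose that a kept path, with values $\nu_0,\nu_1,\dots$, has limit $2j-1$. Take a suffix with no greater rank, and let $n_1<n_2<\dots$ be the times just after its arcs of rank $2j-1$. Such an arc decreases $c_j$ in every token that it passes on. With Lemma~\ref{lem:mono} we obtain
\[
[\nu_{n_{e+1}}]_j<[\nu_{n_{e+1}-1}]_j\leq[\nu_{n_e}]_j\qquad(e\geq1).
\]
This is an infinite descending sequence in a well-order, which is impossible.

(P2) Let $\pi=(q_n,k_n,q_{n+1})_{n\geq0}$ be an $N$-bounded live path. Its limit is $2j$ for some $j\geq1$. Choose $n_0$ such that $k_n\leq2j$ for all $n\geq n_0$.

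\smallskip
{\em STEP 1. A sequence of tokens along $\pi$.} We choose a token $\tau_n$ held by $q_n$ at time $n$. Let $\tau_0$ be the initial token. Given $\tau_n$, let $\tau'_n$ be the token that the $n$-th arc of $\pi$ produces from $\tau_n$. There is one exception: if $n\geq n_0$ and $k_n=2j$, let $\tau'_n$ be the revived token of that arc. Let $\tau_{n+1}$ be the token held by $q_{n+1}$ that has the credit vector of $\tau'_n$. Then $\tau_{n+1}\geq\tau'_n$.

We must check that $\tau'_n$ exists when $k_n=2e-1$ is odd. By induction, as long as $e\leq j$ or $n\leq n_0$, the credit $c_e$ of $\tau_n$ equals $N$ minus the number of arcs of rank $2e-1$ that $\pi$ has taken since its last arc of greater rank (or since time $0$). If $k_n=2e-1$, one of these two conditions holds, and the credit is positive because $\pi$ is $N$-bounded.

\smallskip
{\em STEP 2. A coordinate that grows.} For $n\geq n_0$ the sequence $\langle\tau_n\rangle_j$ does not decrease. Indeed, arcs of rank below $2j$ leave this prefix unchanged in $\tau'_n$, and arcs of rank $2j$ increase it strictly, by Lemma~\ref{lem:anchor}(a). The latter happens infinitely often.

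Read $\langle\tau_n\rangle_j$ as one vector of natural numbers, and take its first coordinate that is not eventually constant. Once the earlier coordinates have become constant, this one does not decrease, so it tends to infinity. It is therefore not a credit. It is some coordinate $g$ of the label at some level $\ell\geq j$. Let $z_n$ be the level-$\ell$ label of $\tau_n$. There is $n_1\geq n_0$ such that
\begin{equation}
\label{eq:z}
z_n\in Y_{n,\ell},\qquad z_{n+1}\succeq_g z_n,\qquad z_n(g)>0\qquad\mbox{for all }n\geq n_1,
\end{equation}
and $z_n(g)$ tends to infinity. For $n\geq n_1$ define
\[
S_n=\{q\in U_n : r_{n,\ell}(q)\succeq_g z_n\}.
\]

\smallskip
{\em STEP 3. If $(q,k,q')\in F_n$, $n\geq n_1$ and $q'\in S_{n+1}$, then $q\in S_n$.} By (\ref{eq:z}) we have $r_{n+1,\ell}(q')\succeq_g z_n$, and so this label is not ${\bf 0}$. By Lemma~\ref{lem:anchor}(b) it equals $r_{n,\ell}(q)$ or $\nxt_{Y_{n,\ell}}(r_{n,\ell}(q))$. In the first case the claim is immediate. In the second it follows from Lemma~\ref{lem:overtake}, since $z_n\in Y_{n,\ell}$.

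\smallskip
{\em STEP 4. The set $S_n$ is non-empty for arbitrarily large $n$.} Let $n_2\geq n_1$. Only finitely many tokens are held at times up to $n_2$. So there is $n_3>n_2$ such that $z_{n_3}$ is not the level-$\ell$ label of any of them. Let $n+1$ be the first time at which $z_{n_3}$ is the level-$\ell$ label of a held token. Then $n_2\leq n<n_3$.

Except in the revived token of an arc of rank $2\ell$, the level-$\ell$ label of an offered token is ${\bf 0}$ or is copied from a token held earlier. Hence $z_{n_3}=\nxt_{Y_{n,\ell}}(r_{n,\ell}(q))$ for some $q\in U_n$. By (\ref{eq:z}) we have $z_{n_3}\succeq_g z_n$ and $z_n\in Y_{n,\ell}$. Lemma~\ref{lem:overtake} gives $q\in S_n$.

\smallskip
By Steps 3 and 4 and K\"onig's lemma, there is an infinite kept path that is in $S_n$ at every time $n\geq n_1$. Along this path, coordinate $g$ of $r_{n,\ell}$ tends to infinity. By Lemma~\ref{lem:anchor}(b) the path has infinitely many arcs of rank $2\ell$, so it is live. \cqd

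\section{From Ranked Automata to a Finite Game}
\label{sec:game}

Let ${\cal A}$ be a parity automaton with initial state $p_0$. Let ${\cal R}$ be a ranked automaton with state set $Q$, initial state $q_0$ and ranks $0,\dots,2m$, where $m\geq 1$ counts towards its size. The game $\Gamma({\cal A},{\cal R})$ is played by {\em Builder} and {\em Keeper}. A position is a pair $(p,U)$, where $p$ is a state of ${\cal A}$ and $U\subseteq Q$. The initial position is $(p_0,\{q_0\})$. A round from $(p,U)$ has three stages.
\begin{enumerate}
\item Builder chooses a transition $(p,a,p_1,\dots,p_d)$ of ${\cal A}$ and a selector $f$ for ${\cal R}$. He loses if there is no such transition.
\item Keeper chooses a direction $i$. The {\em layer} of the round consists of the arcs $(q,\Omega(\delta,i),q_i)$, for all transitions $\delta=(q,a,q_1,\dots,q_d)$ of ${\cal R}$ with the chosen letter $a$ and with $f(\delta)=i$.
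\item Keeper chooses a subset $F$ of the layer, with sources in $U$ and pairwise distinct targets. The next position is $(p_i,U')$, where $U'$ is the set of targets of $F$.
\end{enumerate}
An infinite play produces a sequence of states of ${\cal A}$, a layered graph and a pruning. Keeper wins it if both of the following hold.
\begin{enumerate}
\item[(W1)] Every infinite kept path has an even limit.
\item[(W2)] If the sequence of states of ${\cal A}$ satisfies the parity condition, then some kept path is live.
\end{enumerate}
No bound $N$ occurs in the game. The existence of a kept path with an odd limit, and the existence of a live kept path, are each recognised by a B\"uchi word automaton with $O(m|Q|)$ states. So the winning condition is $\omega$-regular.

\subsection{Correctness}

\begin{theorem}
\label{thm:game}
We have $L({\cal A})\subseteq L_N({\cal R})$ for some $N$ if, and only if, Keeper wins $\Gamma({\cal A},{\cal R})$. This can be decided in exponential time, and a suitable $N$ can be computed when one exists.
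\end{theorem}

\Proof (I) Left to right direction. Suppose that $L({\cal A})\subseteq L_N({\cal R})$. Let $\Gamma_N$ be the game in which stage 3 is omitted. In $\Gamma_N$, Keeper wins an infinite play if the parity condition of ${\cal A}$ fails or the layered graph has an $N$-bounded live path. This game is $\omega$-regular, hence determined.

Assume that Builder has a winning strategy in $\Gamma_N$. After each sequence of directions $v$ it supplies a transition of ${\cal A}$ and a selector $f_v$. The transitions form an accepting run on a tree $t$. So $t\in L_N({\cal R})$, and there is a run $(\delta_v)_v$ of ${\cal R}$ on $t$ in which all branches are $N$-bounded and live. Let Keeper choose the direction $f_v(\delta_v)$ at each node $v$. Along the resulting branch, this run is an $N$-bounded live path of the layered graph. So Builder loses that play, a contradiction.

Thus Keeper has a winning strategy in $\Gamma_N$. In $\Gamma({\cal A},{\cal R})$ she uses it to choose directions, and she chooses the sets $F$ by the on-line rule of \S\ref{sec:prune}. By Theorem~\ref{thm:prune}, property (P1) gives (W1) and property (P2) gives (W2).

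\smallskip
\noindent (II) Right to left direction. Fix a finite-memory winning strategy for Keeper. Let $N$ be the number of triples consisting of a position, a memory state and an element of $Q$.

First we show that, in every play following this strategy, all kept paths are $N$-bounded. Otherwise some kept path has a factor with $N+1$ arcs of an odd rank $k$ and none of greater rank. At the start of two of the corresponding rounds, the position, the memory state and the current element of the path are the same. Builder can repeat forever his moves between these two moments, and Keeper's replies then repeat as well. The resulting play has an infinite kept path with limit $k$, contrary to (W1).

Now let $t\in L({\cal A})$ and assume that $t\notin L_N({\cal R})$. Consider the acceptance game on $t$. In it, one player chooses transitions of ${\cal R}$ and the other, Pathfinder, chooses directions. The first player wins if the play is infinite, $N$-bounded and live. This game is determined, so Pathfinder has a winning strategy $\sigma$.

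Let Builder play the transitions of an accepting run of ${\cal A}$ on $t$. When the play is at node $v$ and position $(p,U)$, he maintains for each $q\in U$ a history $h_q$ of the acceptance game. This history follows $\sigma$, ends at $v$ in state $q$, and has the states and ranks of the kept path to $q$. For a transition $\delta$ with letter $t(v)$ that leaves some $q\in U$, he sets $f(\delta)=\sigma(h_q\delta)$. Elsewhere $f$ is arbitrary. After Keeper has chosen $i$ and $F$, he takes for each arc $(q,k,q')\in F$ a transition $\delta$ that gave rise to it, and sets $h_{q'}=h_q\,\delta\,i$. This is well defined because the targets of $F$ are distinct.

By (W2) the resulting play has a live kept path, and this path is $N$-bounded. The histories along it extend one another. They form a play that follows $\sigma$ and that Pathfinder loses, a contradiction.

\smallskip
\noindent (III) Complexity. The arena has exponential size. The winning condition is a fixed Boolean combination of the parity condition of ${\cal A}$ and the two B\"uchi-recognisable conditions above. Determinisation and a latest appearance record turn the game into a parity game of exponential size with polynomially many priorities. Such a game is solved in exponential time, and a winning strategy gives $N$ as in (II). \cqd

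\begin{theorem}
\label{thm:main}
Fix $d\geq2$ and $X\in\{\St,\E,\A\}$. Given nondeterministic parity automata ${\cal A}$ and ${\cal K}$ over full $d$-ary trees, it is decidable in doubly exponential time whether some $\BNF^X$ clause set defines a language that separates $L({\cal A})$ from $L({\cal K})$. If so, such a clause set can be computed. In particular, separability by EMSO sentences and separability by B\"uchi automata are decidable within this time.
\end{theorem}

\Proof Construct ${\cal R}^X_{\cal K}$, which has exponential size. By Theorems~\ref{thm:power} and~\ref{thm:reduce}, a separating clause set exists exactly when $L({\cal A})\subseteq L_N({\cal R}^X_{\cal K})$ for some $N$. Theorem~\ref{thm:game} decides this and provides $N$. Theorem~\ref{thm:reduce} and Lemma~\ref{lem:tobnf} then give the clause set. The last statement is the case $X=\E$, by Theorem~\ref{thm:emso}, and the case $X=\A$, by Theorem~\ref{thm:power}. \cqd

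\begin{corollary}
Given an MSO sentence over full $d$-ary trees, one can decide in which of $\BNF^\St$, $\BNF^\E$ and $\BNF^\A$ its language is definable, and compute a defining clause set in each of those. For every $n\geq1$, one can also decide whether the sentence is equivalent to a monadic $\Sigma_n$ sentence, and whether it is equivalent to a monadic $\Pi_n$ sentence, in the signature with the prefix order.
\end{corollary}

\Proof Apply Theorem~\ref{thm:main} to automata for the sentence and its negation. This also settles $\Sigma_1$, which is EMSO, and hence $\Pi_1$ by negation. For $n\geq2$ the answer is always positive. Indeed, the statement that some run satisfies the parity condition on all branches is $\Sigma_2$, and the regular languages are closed under complement. \cqd

\section{Example}
\label{sec:example}

The two properties from \S\ref{sec:bnfex} show that the three fragments differ.

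The property $\E\ev p$ is definable in $\BNF^\E$. Suppose that an $\St$-automaton with $n$ states recognises it. Take an accepting run on the tree in which $p$ holds only at the node $(12)^{n+1}$. Two of the nodes $(12)^1,\dots,(12)^{n+1}$ carry the same state. Pump the run between them. The pending edges still form an $\St$-marking. The new branch changes direction at every node, so none of its edges is pending, and the pumped run is accepting. But $p$ holds nowhere in the pumped tree. Hence $\E\ev p$ is not definable in $\BNF^\St$.

The property $\A\ev p$ is definable in $\BNF^\A$. Suppose that an $\E$-automaton with $n$ states recognises it. Take an accepting run on the tree in which $p$ holds exactly at depth $n$. As $d\geq2$, there is a path of $n$ non-pending edges from the root. Two of its nodes carry the same state. Pumping between them gives an accepting run on a tree whose new branch avoids $p$. Hence $\A\ev p$ is not definable in $\BNF^\E$.

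Finally, $\A\ev\alw p$ is regular but is not recognised by any B\"uchi automaton \cite{Rab70}. In expressive power we therefore have
\[
\BNF^\St\;\subsetneq\;\BNF^\E=\mbox{EMSO}\;\subsetneq\;\BNF^\A=\mbox{B\"uchi}\;\subsetneq\;\mbox{MSO}.
\]

It follows that the acceptance clauses of \cite{Bol22} need to be amended. Consider the deterministic B\"uchi automaton whose state is accepting exactly when the last two directions were equal. Its language is empty, because of the branch $1212\dots$. Its run nevertheless visits accepting states infinitely often on every infinite straight path, which is all that those clauses test. The clause $\true\imp\A\ev l$ in (\ref{eq:acc}) gives a correct encoding. Theorem~\ref{thm:main} decides, for each automaton, whether some encoding of its language can do without a universal eventuality.

\section{Discussion}
\label{sec:disc}

Over full $d$-ary trees, the scope of the branching normal form can now be determined for each regular specification. This includes formulae of CTL$^*$, of the $\mu$-calculus and of quantified CTL under the tree semantics, as well as alternating parity tree automata, since all of these translate effectively into MSO. We can decide whether an equivalent clause set exists, and find the weakest of the three fragments that contains one. When there is none, the separation procedure decides whether some consequence of the specification, written in the chosen fragment, still excludes a given regular set of unwanted behaviours.

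Two questions remain. We have not proved a matching lower bound for Theorem~\ref{thm:main}, and the exponential spent on Lemma~\ref{lem:guide} may be avoidable. Also, our auxiliary symbols are interpreted on ordered trees of fixed degree. The results do not cover unordered trees of varying degree, or the reading in which the auxiliary symbols must be interpreted on the states of a finite structure without unwinding it.

\begin{thebibliography}{99}
\bibitem{ALM01} A. Arnold, G. Lenzi and J. Marcinkowski (2001): The hierarchy inside closed monadic $\Sigma_1$ collapses on the infinite binary tree. In: LICS 2001.
\bibitem{Boj15} M. Boja\'nczyk (2015): Star height via games. In: LICS 2015.
\bibitem{Bol22} A. Bolotov (2022): On the expressive power of the normal form for branching-time temporal logics. arXiv:2204.06736.
\bibitem{BF99} A. Bolotov and M. Fisher (1999): A clausal resolution method for CTL branching-time temporal logic. Journal of Experimental and Theoretical Artificial Intelligence 11(1).
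\bibitem{BFD02} A. Bolotov, M. Fisher and C. Dixon (2002): On the relationship between $\omega$-automata and temporal logic normal forms. Journal of Logic and Computation 12(4).
\bibitem{BL69} J. R. B\"uchi and L. H. Landweber (1969): Solving sequential conditions by finite-state strategies. Transactions of the AMS 138.
\bibitem{CS21} L. Clemente and M. Skrzypczak (2021): Deterministic and game separability for regular languages of infinite trees. In: ICALP 2021.
\bibitem{CKLV13} T. Colcombet, D. Kuperberg, C. L\"oding and M. Vanden Boom (2013): Deciding the weak definability of B\"uchi definable tree languages. In: CSL 2013.
\bibitem{CL08} T. Colcombet and C. L\"oding (2008): The non-deterministic Mostowski hierarchy and distance-parity automata. In: ICALP 2008.
\bibitem{CL10} T. Colcombet and C. L\"oding (2010): Regular cost functions over finite trees. In: LICS 2010.
\bibitem{FMS16} A. Facchini, F. Murlak and M. Skrzypczak (2016): Index problems for game automata. ACM Transactions on Computational Logic 17(4).
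\bibitem{FHKS15} N. Fijalkow, F. Horn, D. Kuperberg and M. Skrzypczak (2015): Trading bounds for memory in games with counters. In: ICALP 2015.
\bibitem{GTW02} E. Gr\"adel, W. Thomas and T. Wilke, editors (2002): Automata, Logics, and Infinite Games. LNCS 2500, Springer.
\bibitem{HT87} T. Hafer and W. Thomas (1987): Computation tree logic CTL$^*$ and path quantifiers in the monadic theory of the binary tree. In: ICALP 1987.
\bibitem{Kla94} N. Klarlund (1994): Progress measures, immediate determinacy, and a subset construction for tree automata. Annals of Pure and Applied Logic 69.
\bibitem{KNPS26} D. Kuperberg, D. Niwi\'nski, P. Parys and M. Skrzypczak (2026): Generalised quantifiers based on Rabin-Mostowski index. arXiv:2601.04739.
\bibitem{Kup99} O. Kupferman (1999): Augmenting branching temporal logics with existential quantification over atomic propositions. Journal of Logic and Computation 9(2).
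\bibitem{MS95} D. E. Muller and P. E. Schupp (1995): Simulating alternating tree automata by nondeterministic automata. Theoretical Computer Science 141.
\bibitem{NPS25} D. Niwi\'nski, P. Parys and M. Skrzypczak (2025): A dichotomy theorem for ordinal ranks in MSO. In: STACS 2025. arXiv:2501.05385.
\bibitem{NW05} D. Niwi\'nski and I. Walukiewicz (2005): Deciding nondeterministic hierarchy of deterministic tree automata. Electronic Notes in Theoretical Computer Science 123.
\bibitem{Pit07} N. Piterman (2007): From nondeterministic B\"uchi and Streett automata to deterministic parity automata. Logical Methods in Computer Science 3(3).
\bibitem{Rab69} M. O. Rabin (1969): Decidability of second-order theories and automata on infinite trees. Transactions of the AMS 141.
\bibitem{Rab70} M. O. Rabin (1970): Weakly definable relations and special automata. In: Mathematical Logic and Foundations of Set Theory, North-Holland.
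\bibitem{Saf88} S. Safra (1988): On the complexity of $\omega$-automata. In: FOCS 1988.
\bibitem{SW16} M. Skrzypczak and I. Walukiewicz (2016): Deciding the topological complexity of B\"uchi languages. In: ICALP 2016.
\bibitem{VB11} M. Vanden Boom (2011): Weak cost monadic logic over infinite trees. In: MFCS 2011.
\bibitem{ZHD09} L. Zhang, U. Hustadt and C. Dixon (2009): A refined resolution calculus for CTL. In: CADE-22.
\end{thebibliography}

\end{document}
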